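# SPARSE MULTICHANNEL BLIND DECONVOLUTION FROM 6L − 2 FOURIER MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an additive constant, how many noiseless Fourier measurements are needed for continuous-time sparse multichannel blind deconvolution. Each filter has at most $L$ spikes, with complex amplitudes and arbitrary delays in $[0,\tau_{\max})$. Two of the filters are coprime, and the unknown source does not vanish at the measured frequencies. We prove that almost every set of $6L-2$ real frequencies identifies these two filters up to scale and shift, simultaneously for all such filters and sources. The earlier sufficient condition was $2L^2$. Every further filter is identified from $2L$ suitably chosen frequencies, provided that the first two have no common spectral zero there. Conversely, no choice of frequencies succeeds with fewer than $6L-7$ measurements from either of the first two channels. On a harmonic grid of spacing at least $\pi/\tau_{\max}$, which includes the grid used previously, $2L^2$ measurements are necessary.

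***Index Terms*—** Blind deconvolution, sub-Nyquist sampling, sparse signals, identifiability, Ax–Schanuel theorem

## 1. INTRODUCTION

Radar, sonar and ultrasound receivers record echoes of a common pulse, whose shape is often unknown. Each output is then the convolution of an unknown source with a short train of spikes. A sampling kernel converts a prescribed number of Fourier measurements into equally many time samples [1], so this number sets the cost of a receiver. If the source is known, $2L$ measurements determine a filter with $L$ spikes [2].

For an unknown source, Mulleti, Lee, and Eldar [3, Thm. 4] gave a sufficient condition of $2L^2$ harmonic measurements from two channels and $2L$ from each of the others. Their necessary condition is $2L$, and the same gap appears in discrete time [4]. Their argument applies Prony's method to the cross-relation of Xu et al. [5], which contains up to $2L^2$ exponentials.

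A separate line of work shows that $2p+1$ random measurements identify an analytic model with $p$ real parameters [6–8]. A pair of filters has about $6L$ real parameters, so these theorems, applied to the cross-relation, give a bound of about $12L$ frequencies. They credit each frequency with removing only one real parameter, although it supplies a complex equation.

In this paper, we show that the optimal number lies between $6L-7$ and $6L-2$, for complex amplitudes and under the coprimeness and nonvanishing assumptions of Section 2. The upper bound is below $2L^2$ for every $L\ge3$. It holds for almost every frequency set, and one such set serves all filters, with no separation or genericity condition on the spikes. The lower bound holds for every frequency set. We also show that $2L^2$ cannot be lowered on the grid of [3], so moving the frequencies off that grid is essential.

Our upper bound rests on Ax's theorem [9]. Using it to count solutions of exponential equations with generic powers is an idea of Zilber [10] and of Bays, Kirby, and Wilkie [11]. The additional work here is to control the cases in which a frequency removes one parameter instead of two. The harmonic lower bound uses Dirac combs, the classical extremal signals for uncertainty principles [12].

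Section 2 states the model. Section 3 proves the necessary conditions and then the sufficient ones, and Section 4 concludes.

*Notations:* Uppercase letters denote Fourier transforms, $\mathrm j=\sqrt{-1}$, and $[N]=\{1,\dots,N\}$. We write $\operatorname{td}(v/\mathbb B)$ for the transcendence degree of $\mathbb B(v)$ over $\mathbb B$, and omit $\mathbb B$ when it is $\mathbb C$.

## 2. PROBLEM FORMULATION

Let $\mathcal S_L$ be the set of nonzero spike trains

$$h(t)=\sum_{\ell=1}^L a_\ell\,\delta(t-\tau_\ell),\qquad a_\ell\in\mathbb C,\quad \tau_\ell\in[0,\tau_{\max}).$$

An *instance* consists of a compactly supported source $f$ and filters $h_1,\dots,h_N\in\mathcal S_L$, where $N\ge2$. A *design* consists of finite sets $\Omega_1,\dots,\Omega_N\subset\mathbb R$. The measurements are

$$Y_n(\omega)=F(\omega)H_n(\omega),\qquad \omega\in\Omega_n,\ n\in[N].$$

We make two assumptions.

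**A1** The filters $h_1,h_2$ are *coprime*: in the convolution ring of finite spike trains, their only common factors are single spikes.

**A2** $F$ has no zero in $\bigcup_n\Omega_n$, and $H_1,H_2$ have no common zero in $\bigcup_{n\ge3}\Omega_n$.

**Definition 1** (Identifying Design)**.** *A design is identifying if, whenever two instances satisfy A1–A2 and have equal measurements, there are $\alpha\neq0$ and $\tau\in\mathbb R$ with $\hat h_n(t)=\alpha h_n(t-\tau)$ for all $n$.*

Equal measurements force the cross-relation

$$Q=H_1\hat H_2-\hat H_1H_2 \tag{1}$$

to vanish on $\Omega_1\cap\Omega_2$. The $2L^2$ measurements in [3] are spent on deducing $Q\equiv0$. Theorem 3 below makes this deduction without any coprimeness assumption.

Our assumptions are somewhat stronger than those stated in [3], which excludes only common factors with $L$-sparse quotients and omits the second clause of A2. We use the extra strength only after $Q\equiv0$ is known, to cancel factors and to pass to the other channels.

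We address two questions.

Q1 How small can the sets $\Omega_n$ be?

Q2 Can the minimum be attained on a harmonic grid?

## 3. IDENTIFIABILITY RESULTS

### 3.1. Necessary Conditions

**Lemma 1.** *Let $(h_1,h_2)$ and $(\hat h_1,\hat h_2)$ be coprime pairs in $\mathcal S_L$. Suppose that $H_1,H_2$ have no common real zero, and that $H_n,\hat H_n$ have the same real zeros for $n=1,2$. If $Q\not\equiv0$ vanishes on $\Omega_1$ or on $\Omega_2$, the design is not identifying.*

*Proof.* By symmetry, let $Q$ vanish on $\Omega_1$. Put $h_n=h_2$ and $\hat h_n=\hat h_2$ for $n\ge3$. On $\Omega_1$, the vectors $(H_1,H_2)$ and $(\hat H_1,\hat H_2)$ are nonzero and parallel. At the other measured frequencies only $H_2$ and $\hat H_2$ matter, and they vanish together. Hence there are nonzero values of $F$ and $\hat F$ that equalize all measurements. Compactly supported sources attain any finite list of Fourier values. Finally, $Q\not\equiv0$ excludes a common scaling and shift. □

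**Theorem 1** (Necessary Conditions for Every Design)**.** *Every identifying design satisfies $|\Omega_1|,|\Omega_2|\ge6L-7$ and $|\Omega_n|\ge2L$ for $n\geq3$.*

*Proof.* If $|\Omega_n|<2L$ for some $n\ge3$, linear algebra gives a nonzero train on $2L$ prescribed delays whose transform vanishes on $\Omega_n$. Write it as $h_n-\hat h_n$ and keep everything else fixed. This proves the last claim.

For the first claim, let $L\ge2$ and let $\omega_1,\dots,\omega_K$ be any $K=6L-8$ distinct frequencies. We construct pairs as in Lemma 1 for which $Q$ vanishes at all of them.

*Step 1: an approximate identity.* Start from

$$A_1=A_2=1+z,\qquad A_3=1+2z,\qquad A_4=1+z^2,$$

so that $R=A_1A_2-A_3A_4=-2z^3$. Visit $A_1,A_3,A_2,A_4$ cyclically. At each visit, add to the current polynomial the monomial that cancels the lowest term of $R$. This raises the order of $R$, since all constant terms equal one.

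The polynomial $R$ never becomes zero. Indeed, listed from least to most recently visited, the four degrees satisfy $e_1\le e_2\le e_3<e_4$. The two products have degrees $e_1+e_3$ and $e_2+e_4$, which differ.

After $L-2$ rounds, each $A_i$ has $L$ terms. Their exponents form a set $\mathcal W$ of size $M=4L-5$, and each exponent above $1$ occurs in only one $A_i$. Moreover,

$$R=cz^W+O(z^{W+1}),\qquad c\ne0,\quad W>\max\mathcal W.$$

Put $q=2L-3$, so that $M=2q+1$ and $K=M+q$.

*Step 2: perturbation.* Let $\xi=\eta\omega$ and substitute $z=\epsilon e^{\mathrm j\theta}e^{-\mathrm j\xi}$. For each $w\in\mathcal W$ select one monomial $c_wz^w$, taken from $A_1$ when $w\in\{0,1\}$. Replace it by

$$\big(c_w\epsilon^we^{\mathrm jw\theta}+\epsilon^W\alpha_w\big)e^{-\mathrm j\xi t_w},\qquad t_w=w+\epsilon^{W-w}\beta_w,$$

where $\alpha_w\in\mathbb C$ and $\beta_w\in\mathbb R$. Call the resulting exponential sums $P_1,\dots,P_4$. Each is $1+O(\epsilon)$. Thus $\epsilon^{-W}(P_1P_2-P_3P_4)$ extends analytically to $\epsilon=0$, where it equals

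$$ce^{\mathrm jW(\theta-\xi)}+\sum_{w\in\mathcal W}\pm\big(\alpha_w-\mathrm jc_we^{\mathrm jw\theta}\beta_w\xi\big)e^{-\mathrm jw\xi}. \tag{2}$$

Requiring (2) to vanish at the points $\xi_k=\eta\omega_k$ gives $3M-1$ real affine equations in $3M$ real unknowns.

*Step 3: solvability.* For any $q$-element set $I\subset\mathcal W$, consider the $K$ functions $e^{-\mathrm jw\xi}$ $(w\in\mathcal W)$ and $\xi e^{-\mathrm jw\xi}$ $(w\in I)$. They form a fundamental system of a constant-coefficient differential equation, so their Wronskian is nonzero. Hence their evaluation matrix at the $\xi_k$ is invertible for small $\eta>0$. Fix an $\eta<\tau_{\max}/(W+1)$ that works for every $I$.

Eliminating the $\alpha_w$ leaves an equation

$$\sum_{w\in\mathcal W}\beta_we^{\mathrm jw\theta}g_w=g\quad\text{in }\mathbb C^q,$$

where any $q$ of the vectors $g_w$ are linearly independent over $\mathbb C$.

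For any $2q$ indices, take the determinant with columns $(e^{\mathrm jw\theta}g_w,\ e^{-\mathrm jw\theta}\bar g_w)$. It is a trigonometric polynomial in $\theta$. In its Laplace expansion along the first $q$ rows, the highest frequency comes only from the $q$ largest indices, and its coefficient is nonzero. We can therefore fix $\theta$ so that any $2q$ of the vectors $e^{\mathrm jw\theta}g_w$ form a real basis of $\mathbb C^q$.

The system then has full rank, and its solutions form a line along which every $\beta_w$ varies. Choose a solution with all $\beta_w\ne0$. The implicit function theorem continues it analytically in $\epsilon$, with $P_1P_2=P_3P_4$ at every $\omega_k$. For small $\epsilon>0$ we have $P_1P_2\not\equiv P_3P_4$, because the first term of (2) is not cancelled.

*Step 4: the filters.* Set $(H_1,H_2,\hat H_1,\hat H_2)=e^{-\mathrm j\eta\omega}(P_1,P_3,P_4,P_2)$. For small $\epsilon$, all delays lie in $[0,\tau_{\max})$ and none of these transforms has a real zero.

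The functions $t_w-w$ vanish at $\epsilon=0$ to distinct positive orders. Hence, outside a countable set of $\epsilon$, the numbers $1$ and $t_w$ $(w\in\mathcal W)$ are rationally independent. The rational spans of the delay differences of $h_1$ and of $h_2$ then meet only in zero. The same holds for $\hat h_1$ and $\hat h_2$.

The delay differences of a factor of $h$ lie in the rational span of those of $h$. This is because, for every $\mathbb Q$-linear map $\mathbb R\to\mathbb Q$, the width of the image of the support is additive under convolution. Both pairs are therefore coprime, and Lemma 1 applies. □

The next result answers Q2 for the spacing $\omega_0=2\pi/\tau_{\max}$ used in [3].

**Theorem 2** (Necessary Condition on a Harmonic Grid)**.** *Let $\omega_0\ge\pi/\tau_{\max}$. If $\Omega_1$ or $\Omega_2$ consists of fewer than $2L^2$ points of $\omega_0\mathbb Z$, the design is not identifying. This remains true if cyclic shifts modulo $2\pi/\omega_0$ are accepted as ambiguities.*

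*Proof.* Write the set as $\omega_0\mathcal K$. Some residue class $c$ modulo $2L$ contains at most $L-1$ elements of $\mathcal K$. Take a small $\eta>0$ with $\eta\omega_0/\pi$ irrational, and define

$$\zeta=e^{-\mathrm j\pi(\omega/\omega_0-c)/(2L)},\qquad A=\sum_{i=0}^{L-1}\zeta^{2i},\qquad B=\prod_{k\in\mathcal K,\ k\equiv c}\big(e^{-\mathrm j\eta\omega}-e^{-\mathrm j\eta k\omega_0}\big).$$

Set $H_1=A$, $H_2=-\zeta^{2L-1}B$, $\hat H_1=\zeta A$ and $\hat H_2=B$. Each filter has at most $L$ spikes, with delays at most $(1-\frac1{2L})\pi/\omega_0+(L-1)\eta<\tau_{\max}$. Moreover,

$$Q=B\sum_{i=0}^{2L-1}\zeta^{2i}.$$

The sum vanishes at $k\omega_0$ exactly when $k\not\equiv c$. The factor $B$ vanishes there exactly when $k\in\mathcal K$ and $k\equiv c$. Thus $Q$ vanishes on $\omega_0\mathcal K$ but not on the whole grid, which also excludes cyclic shifts.

Every complex zero of $A$ is a grid point with $k\not\equiv c$, so $A$ and $B$ have no common zero. The transform of a train with two or more spikes has a complex zero, by Hadamard's factorization theorem. Hence both pairs are coprime, and Lemma 1 applies. □

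### 3.2. The Cross-Relation at Generic Frequencies

Let $\mathcal E_L$ denote the set of nonzero sums $\sum_{\ell=1}^La_\ell e^{-\mathrm j\omega\tau_\ell}$ with $a_\ell\in\mathbb C$ and unrestricted $\tau_\ell\in\mathbb R$.

**Theorem 3** (Cross-Relation from $6L-2$ Frequencies)**.** *Let $K\ge6L-2$. Lebesgue-almost every $(\omega_1,\dots,\omega_K)\in\mathbb R^K$ has the following property. For all $P_1,\dots,P_4\in\mathcal E_L$, if $Q=P_1P_2-P_3P_4$ vanishes at every $\omega_k$, then $Q\equiv0$.*

We argue by contradiction, through four lemmas.

**An analytic family of counterexamples.** Fix the numbers $L_i\le L$ of terms in the $P_i$. Denote their nonzero amplitudes by $a_{i\ell}$ and their delays, distinct within each $P_i$, by $\tau_{i\ell}$. Multiplying the $P_i$ by single exponential terms, we arrange that $a_{i1}=1$ and $\tau_{i1}=0$ for $i=1,2,3$. Let $\mathcal I$ index the remaining terms, so that

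$$d=|\mathcal I|=\sum_iL_i-3\le4L-3.$$

The triples $(\omega,a,\tau)$ with $Q\not\equiv0$ and $Q(\omega_k)=0$ for all $k$ form a real-analytic subset of an open set. Such a set is a countable union of analytic manifolds [13]. If the theorem fails, then for some choice of the $L_i$, Sard's theorem shows that the projection to $\omega$ is a submersion at some point of one of these manifolds. We thus obtain counterexamples whose amplitudes and delays are real-analytic functions of $(\omega_1,\dots,\omega_K)$ on a ball.

Let $\mathbb F$ be the fraction field of the complex-valued real-analytic functions on that ball. It is closed under conjugation. From now on, $\omega_k$, $a_{i\ell}$ and $\tau_{i\ell}$ are elements of $\mathbb F$.

Let $\gamma_1,\dots,\gamma_r$ be a $\mathbb Z$-basis of the group $\Gamma$ generated by the delays, so $r\le d$. Write $\tau_{i\ell}=\langle\nu_{i\ell},\gamma\rangle$, where the vectors $\nu_{i\ell}$ generate $\mathbb Z^r$. Put

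$$x_k=(e^{-\mathrm j\omega_k\gamma_1},\dots,e^{-\mathrm j\omega_k\gamma_r}),\qquad P_i(x)=\sum_\ell a_{i\ell}x^{\nu_{i\ell}}.$$

Then $Q$ is a nonzero Laurent polynomial over $\mathbb C(a)$, and $Q(x_k)=0$ for every $k$. Conjugation inverts each coordinate of $x_k$.

For $S\subset[K]$ and a finite tuple $b$ in $\mathbb F$, define

$$V_S=\mathbb C+\sum_{k\in S}\omega_k\mathbb Q\Gamma,\qquad E_S=\mathbb C(\tau,\ \omega_k,\ x_k:k\in S),$$

$$\Delta_b(S)=\operatorname{td}E_S(b)-\dim_{\mathbb Q}(V_S/\mathbb C)-|S|.$$

Ax's theorem [9, Thm. 3] states the following. If $y_1,\dots,y_q\in\mathbb F$ are $\mathbb Q$-linearly independent modulo $\mathbb C$ and their exponentials lie in $\mathbb F$, then

$$\operatorname{td}(y,e^y)\ge q+\operatorname{rank}(\partial y_s/\partial\omega_k).$$

Adjoining further functions increases the transcendence degree by at least the increase in Jacobian rank. Choose the $y_s$ among the $-\mathrm j\omega_k\gamma_i$, $k\in S$, with $q$ maximal. Since $E_S$ contains $|S|$ coordinate functions, we obtain

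$$\Delta_b(S)\ge0. \tag{3}$$

We also use a standard fact in characteristic zero. As $\partial$ ranges over the derivations of $\mathbb F$ that vanish on a subfield $\mathbb B$, the vectors $\partial v$ form a space of dimension $\operatorname{td}(v/\mathbb B)$.

**Lemma 2** (Adding One Frequency)**.** *Let $k\notin S$, and let $R$ be a nonzero Laurent polynomial over $\mathbb C(b)$ with $R(x_k)=0$. Then $\Delta_b(S\cup\{k\})\le\Delta_b(S)-1$. If equality holds, one of the following occurs.*

*(a) $\operatorname{td}(x_k/\mathbb C(b))=r-1$.*

*(b) $R$ vanishes on a coset $x_kT$ of an algebraic subtorus $T$ of some dimension $m<r$. Moreover, $\omega_k\in\mathbb C(\tau,\omega_S)$ and $\operatorname{td}(\tau/\mathbb C(\omega_S,\omega_k))\le m$.*

*Proof.* The subgroup $\{\gamma\in\Gamma:\omega_k\gamma\in V_S\}$ is saturated. After a change of basis, it is generated by $\gamma_{m+1},\dots,\gamma_r$. Adding $k$ raises $\dim_{\mathbb Q}(V_S/\mathbb C)$ by $m$. Hence $\Delta_b$ drops by

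$$m+1-\operatorname{td}(\omega_k,x_k/E_S(b)).$$

If $m=r$, this transcendence degree is at most $1+\operatorname{td}(x_k/\mathbb C(b))\le r$. The drop is at least one, and equality gives (a).

If $m<r$, then $\omega_k\gamma_r\in V_S$ gives $\omega_k\in\mathbb C(\tau,\omega_S)$. Also, the last $r-m$ coordinates of $x_k$ are algebraic over $E_S$. The drop is again at least one. In case of equality, the first $m$ coordinates are algebraically independent over the algebraic closure of $E_S(b)$. Then $R$ vanishes identically in its first $m$ variables when the others are fixed at those of $x_k$. This gives the coset.

Finally, for $s>m$ we have

$$\omega_k\gamma_s=c_s+\sum_{i=1}^r\lambda_{si}\gamma_i,\qquad c_s\in\mathbb C,\quad \lambda_{si}\in\mathbb Q(\omega_S).$$

The matrix $\omega_kI-(\lambda_{si})_{s,i>m}$ is invertible, since $\omega_k$ is transcendental over $\mathbb C(\omega_S)$. Thus all delays lie in $\mathbb C(\omega_S,\omega_k,\gamma_1,\dots,\gamma_m)$. □

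Since $\Delta_b(\emptyset)\le r+\operatorname{td}(b)$, Lemma 2 and (3) give

$$\#\{k:R(x_k)=0\}\le r+\operatorname{td}(b). \tag{4}$$

The proof of (4) applies to any finite list of real-analytic delays, with $r$ its rational rank.

Let $D=\{k:P_1(x_k)P_2(x_k)=0\}$. At least two of the $P_i$ vanish at $x_k$ when $k\in D$, and none vanishes when $k\notin D$.

**Lemma 3** (Zeros of the Factors)**.** *We have $\operatorname{td}(a/E_D)=\operatorname{td}(\bar a/E_D)\le d-|D|$.*

*Proof.* Let $D_i=\{k:P_i(x_k)=0\}$. Let $\rho_i$ be the rank of the matrix with entries $x_k^{\nu_{i\ell}}$, $k\in D_i$, $\ell\in[L_i]$. The amplitudes of $P_i$ lie in its kernel. Hence $\rho_i<L_i$ and $\operatorname{td}(a/E_D)\le d-\sum_i\rho_i$.

Any $\rho_i+1$ columns are dependent. So some nonzero sum with at most $\rho_i+1$ terms, and coefficients in $\mathbb F$, vanishes at all $x_k$ with $k\in D_i$. After dividing by one of its terms, it has at most $\rho_i$ free coefficients and $\rho_i$ delays. By (4), $|D_i|\le2\rho_i$. Therefore

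$$\sum_i\rho_i\ge\tfrac12\sum_i|D_i|\ge|D|.$$

The claim for $\bar a$ follows because $E_D$ is closed under conjugation. □

The next two lemmas use the following notation. Let $(\sigma_1,\dots,\sigma_4)=(1,1,-1,-1)$. At a zero $x$ of $Q$ where no $P_i$ vanishes, put $u_{i\ell}=a_{i\ell}x^{\nu_{i\ell}}/P_i(x)$. Then $\sum_\ell u_{i\ell}=1$ for each $i$, and

$$a_{i\ell}x^{\nu_{i\ell}}=\frac{u_{i\ell}}{u_{i1}}\quad(i\le3),\qquad a_{4\ell}x^{\nu_{4\ell}}=\frac{u_{4\ell}u_{31}}{u_{11}u_{21}}. \tag{5}$$

Thus $x$ is a rational function of $a$ and $u$ that is homogeneous of degree zero in $u$.

**Lemma 4** (Cosets)**.** *If $k\notin D$ and $Q$ vanishes on a coset $x_kT$ of dimension $m\geq0$, then $\Delta_a(\{k\})\le r+d-m-1$.*

*Proof.* Take $x=x_ky$, where $y$ is a variable point of $T$. The $u_{i\ell}$ are then rational functions on $T$ over $\mathbb F$. Let $e$ be the dimension of the $\mathbb F$-span of those indexed by $\mathcal I$.

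This span contains $1=\sum_\ell u_{4\ell}$, and hence every $u_{i\ell}$. By (5), it generates the function field of $T$, which has transcendence degree $m$. Therefore $e\ge m+1$.

Let $\partial$ be a derivation vanishing on $E_{\{k\}}$, extended by $\partial y=0$. Logarithmic differentiation of $P_1P_2=P_3P_4$ on the coset gives

$$\sum_{(i,\ell)\in\mathcal I}\sigma_iu_{i\ell}\,\frac{\partial a_{i\ell}}{a_{i\ell}}=0.$$

This imposes $e$ independent linear conditions on $\partial a$. Hence $\operatorname{td}(a/E_{\{k\}})\le d-m-1$. Combining this with $\operatorname{td}E_{\{k\}}\le r+1+\dim_{\mathbb Q}(V_{\{k\}}/\mathbb C)$ proves the claim. □

**Lemma 5** (Hypersurfaces)**.** *If $k\notin D$ and $\operatorname{td}(x_k/\mathbb C(a,\bar a))=r-1$, then $2r\le d+3$.*

*Proof.* Put $\mathbb B=\mathbb C(a,\bar a)$, $x=x_k$ and $p_i=P_i(x)$. Let $\Lambda$ be the space of arrays $(v_{i\ell})$ whose four sums $\sum_\ell v_{i\ell}$ are equal. The entries indexed by $\mathcal I$ are coordinates on $\Lambda$, so it has dimension $d$. The map

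$$\Phi:\Lambda\to\mathbb F^r,\qquad \Phi(v)=\sum_{(i,\ell)\in\mathcal I}\sigma_iv_{i\ell}\nu_{i\ell},$$

is onto and is defined over $\mathbb Q$. Its kernel has dimension $d-r$.

Differentiate $p_1p_2=p_3p_4$ and its conjugate logarithmically, using derivations that vanish on $\mathbb B$. This shows that $\Phi(u)$ and $\Phi(\bar u)$ annihilate all the vectors $(\partial x_s/x_s)_{s\in[r]}$. By hypothesis these vectors form a hyperplane, so $\Phi(u)$ and $\Phi(\bar u)$ are dependent. Being conjugate, they are both zero or both nonzero. Hence $\Phi(\bar u)=\kappa\Phi(u)$ for some $\kappa\ne0$.

In an algebraic closure of $\mathbb F$, choose $c$ with $c^2=\kappa p_1\bar p_1$. Set $v=cu$ and $v'=c\bar u/\kappa$. Then $v-v'\in\ker\Phi$, and

$$v_{i\ell}v'_{i\ell}=\mu_i\,a_{i\ell}\bar a_{i\ell},\qquad \mu_i=\frac{p_1\bar p_1}{p_i\bar p_i}.$$

Here $\mu_1=1$ and $\mu_2=\mu_3\mu_4$. The field $\mathbb B'=\mathbb B(v-v',\mu_3,\mu_4)$ therefore has transcendence degree at most $d-r+2$ over $\mathbb B$.

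For each $(i,\ell)$, both $v_{i\ell}-v'_{i\ell}$ and $v_{i\ell}v'_{i\ell}$ lie in $\mathbb B'$. So $v$ is algebraic over $\mathbb B'$, and by (5) so is $x$. Thus $r-1\le d-r+2$. □

*Proof of Theorem 3.* If the hypothesis of Lemma 5 holds for some $k$, then $r\le2L$. Applying (4) to $Q$ gives $K\le r+d\le6L-3$, a contradiction. So it holds for no $k\notin D$.

Lemma 3 gives $|D|\le d<K$. Among all $k\notin D$ and all cosets $x_kT$ on which $Q$ vanishes, choose one of the largest dimension $m_0\ge0$. Let $k_0$ be its index, and put $S_0=D\cup\{k_0\}$.

Apply Lemma 4 to $k_0$, and then add the elements of $D$ using Lemma 2. This gives $\Delta_a(S_0)\le r+d-m_0-1-|D|$. Adjoining $\bar a$ and using Lemma 3, we obtain

$$\Delta_{a,\bar a}(S_0)\le r+2d-m_0-1-2|D|. \tag{6}$$

Now add the other $K-|D|-1$ indices one at a time, using Lemma 2 with $R=Q$ and $b=(a,\bar a)$. Call a step *slow* if $\Delta_{a,\bar a}$ drops by exactly one. At every other step it drops by at least two. Case (a) has been excluded, so every slow step is in case (b), with $m\le m_0$.

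The quantity $\operatorname{td}(\tau/\mathbb C(\omega_S))$ never increases as $S$ grows. After the first slow step it is at most $m_0$. Each later slow step lowers it by one, because then $\omega_k\in\mathbb C(\tau,\omega_S)$. Hence there are at most $m_0+1$ slow steps. By (3) and (6),

$$\begin{aligned}0\le\Delta_{a,\bar a}([K])&\le(r+2d-m_0-1-2|D|)-2(K-|D|-1)+(m_0+1)\\&=r+2d+2-2K\ \le\ 12L-7-2K.\end{aligned}$$

This contradicts $K\ge6L-2$. □

For even $L$, the constant in Theorem 3 is exact.

**Proposition 1.** *If $L$ is even and $K=6L-3$, the property in Theorem 3 fails on a nonempty open subset of $\mathbb R^K$.*

*Proof.* Take $P_i(\omega)=\sum_{s=1}^{L/2}b_{is}\cos(\tau_{is}\omega+\phi_{is})$, so that $Q$ is real and has $6L$ real parameters. We work at $b_{is}=1$, $\phi_{is}=0$, with rationally independent $\tau_{is}$.

Put $p_i(\vartheta)=\sum_s\cos\vartheta_{is}$. Let $\Sigma$ be a small piece of the hypersurface $\sum_i\sigma_i\log p_i=0$ around the point with all $\vartheta_{is}=\pi/4$. The direction $\tau$ is transverse to $\Sigma$. By Kronecker's theorem, every point of $\Sigma$ is a limit of points $\omega\tau\in\Sigma$ (modulo $2\pi$) with $\omega\to\infty$. These $\omega$ are zeros of $Q$.

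Suppose that a first-order variation of the parameters leaves $Q$ unchanged at all these zeros. We have $\dot P_i/P_i=\varphi_i+\omega\psi_i$, where

$$\varphi_i=\frac{\sum_s(\dot b_{is}\cos\vartheta_{is}-\dot\phi_{is}\sin\vartheta_{is})}{p_i},\qquad \psi_i=-\frac{\sum_s\dot\tau_{is}\sin\vartheta_{is}}{p_i}.$$

Letting $\omega\to\infty$ shows first that $\sum_i\sigma_i\psi_i=0$ on $\Sigma$, and then that $\sum_i\sigma_i\varphi_i=0$ there.

Hence $\mathrm d\varphi_i=\mu\,\mathrm d\log p_i$ at points of $\Sigma$, with one multiplier $\mu$ for all $i$. For each $i$, this multiplier depends only on the $i$-th block of variables. The first two blocks vary independently on $\Sigma$, so $\mu$ is constant. Since $\varphi_i$ is rational in $e^{\mathrm j\vartheta}$ and $\log p_i$ is not, $\mu=0$. Thus each $\varphi_i$ is constant, and by the same argument so is each $\psi_i$.

It follows that $\dot\tau=\dot\phi=0$ and $\dot b_{is}=c_i$, with $\sum_i\sigma_ic_i=0$. These variations form a three-dimensional space. So there are $6L-3$ zeros at which the parameter gradients of $Q$ are independent. The implicit function theorem then gives a nonzero $Q$ vanishing at any nearby tuple of frequencies. □

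### 3.3. Sufficient Conditions

Call a finite set of frequencies a *Prony set* if no nonzero train of at most $2L$ spikes, supported in an interval of length $2\tau_{\max}$, has a transform that vanishes on it.

**Theorem 4** (Sufficient Conditions)**.** *For almost every set $\Omega$ of $6L-2$ real frequencies, a design is identifying provided that*

1. *$\Omega_1=\Omega_2=\Omega$;*
2. *$\Omega_n\subset\Omega$ is a Prony set for each $n\ge3$.*

*Proof.* Consider two instances that satisfy A1–A2 and have equal measurements. The cross-relation (1) vanishes on $\Omega$, so Theorem 3 gives $h_1*\hat h_2=\hat h_1*h_2$.

The trains supported on the group generated by all their delays form a Laurent polynomial ring, which has unique factorization. Coprimeness of $h_1,h_2$ gives $\hat h_i=g*h_i$ for $i=1,2$, with $g$ in this ring. Coprimeness of $\hat h_1,\hat h_2$ then gives $g=\alpha\delta(t-\tau)$. Necessarily $|\tau|<\tau_{\max}$.

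Let $n\ge3$. On $\Omega_n$ we have $(F-\hat FG)H_i=0$ for $i=1,2$, so A2 gives $F=\hat FG$ there. Consequently $\hat H_n-GH_n$ vanishes on $\Omega_n$. The train $\hat h_n-g*h_n$ has at most $2L$ spikes in an interval of length $2\tau_{\max}$, and is therefore zero. □

Arbitrarily small perturbations of a harmonic grid give such designs.

**Corollary 1** (Jittered Harmonics)**.** *Let $0<\omega_0<\pi/\tau_{\max}$. There is $\epsilon_0\in(0,1/2)$ with the following property. Draw $\epsilon_k$ independently and uniformly from $(-\epsilon_0,\epsilon_0)$, and put $\omega_k=(k+\epsilon_k)\omega_0$. With probability one, the design*

$$\Omega_1=\Omega_2=\{\omega_1,\dots,\omega_{6L-2}\},\qquad \Omega_n=\{\omega_1,\dots,\omega_{2L}\}\quad(n\ge3)$$

*is identifying.*

*Proof.* The function

$$\det\big[e^{-\mathrm j\omega_kt_\ell}\big]_{k,\ell\le2L}\Big/\prod_{\ell<\ell'}(t_{\ell'}-t_\ell)$$

is entire in all its variables. At $\omega_k=k\omega_0$, Vandermonde's formula shows that it has no zero for $t$ in the compact set $[0,2\tau_{\max}]^{2L}$. The same holds for nearby frequencies, which therefore form a Prony set. Now apply Theorem 4. □

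Given a bound on the support of the source, these measurements can be acquired as in [1]. Filter channel $n$ with $\sum_{\omega\in\Omega_n}e^{\mathrm j\omega t}$, truncated to a sufficiently long window. On an interval, the output equals $\sum_{\omega\in\Omega_n}Y_n(\omega)e^{\mathrm j\omega t}$. Then $|\Omega_n|$ samples at rate $|\Omega_n|\omega_0$ rad/s determine the $Y_n(\omega)$ through an invertible Vandermonde system.

The total number of samples is $2NL+8L-4$, compared with $4L^2+2(N-2)L$ in [3]. By Theorem 1, every identifying design uses at least $2NL+8L-14$ measurements. This answers Q1 to within ten measurements, for all $N$ and $L$.

## 4. CONCLUSION

For complex amplitudes and under A1–A2, the optimal number of Fourier measurements from each of the two coprime channels lies between $6L-7$ and $6L-2$. Almost every frequency set attains the upper value, whereas harmonic grids of spacing at least $\pi/\tau_{\max}$ require $2L^2$. The sufficient conditions also cover real amplitudes, but the necessary conditions use complex ones. The results concern uniqueness from exact data, and we have not addressed noise or efficient recovery. The exact additive constant and an explicit deterministic design of linear size remain open.

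## References

[1] R. Tur, Y. C. Eldar, and Z. Friedman, "Innovation rate sampling of pulse streams with application to ultrasound imaging," *IEEE Trans. Signal Process.*, vol. 59, no. 4, pp. 1827–1842, 2011.

[2] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, no. 6, pp. 1417–1428, 2002.

[3] S. Mulleti, K. Lee, and Y. C. Eldar, "Sub-Nyquist multichannel blind deconvolution," in *Proc. IEEE ICASSP*, 2021.

[4] S. Mulleti, K. Lee, and Y. C. Eldar, "Identifiability conditions for compressive multichannel blind deconvolution," *IEEE Trans. Signal Process.*, vol. 68, pp. 4627–4642, 2020.

[5] G. Xu, H. Liu, L. Tong, and T. Kailath, "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.*, vol. 43, no. 12, pp. 2982–2993, 1995.

[6] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, pp. 553–583, 2002.

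[7] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym, "Neural injective functions for multisets, measures and graphs via a finite witness theorem," in *Proc. NeurIPS*, 2023.

[8] G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria, "Analytic inverse problems with finitely many random measurements," arXiv:2608.14324, 2026.

[9] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[10] B. Zilber, "The theory of exponential sums," arXiv:1501.03297, 2015.

[11] M. Bays, J. Kirby, and A. J. Wilkie, "A Schanuel property for exponentially transcendental powers," *Bull. Lond. Math. Soc.*, vol. 42, pp. 917–922, 2010.

[12] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, no. 3, pp. 906–931, 1989.

[13] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, pp. 5–42, 1988.
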